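\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Completeness of the list of mixed memories]{On the completeness of the list of mixed memories in Hopfield networks of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
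\subjclass[2020]{60G50, 82D30, 68T07, 06E30}
\keywords{Dense Hopfield model, mixed memories, spurious states, threshold functions, Chow parameters.}

\begin{abstract}
A Hopfield network that stores $M$ random patterns in $N$ binary neurons also stores mixtures of them. Gayrard constructed an explicit list of such mixed memories for a general activation function $F$, and conjectured that there are no others. We ask how far from her list a spurious memory can be.

We answer this for large $p$ when $F$ has degree at least $p$, meaning that $F$ is even and $F'(x)/x^{p-1}$ is positive and non-decreasing on $(0,1]$. Every mixed memory, of any number of patterns, agrees with a listed one on all but a fraction $(\frac{9}{64}\ln 2+o(1))/p$ of the neurons. The constant is optimal in this class. If $M\le p^{-50}N$, the same bound holds almost surely, for large $N$, for all local minima of the energy. For large $n$, the list contains every mixed memory of at most $n$ patterns as soon as $p\ge 1+2^{n-4}\ln 2$, and this threshold is sharp when real exponents are allowed. Finally, the class contains a smooth function for which the conjecture holds for every $n$.
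\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hopfield models and their spurious memories}

Let $\xi^1,\dots,\xi^M$ be independent uniform elements of $\Sigma_N=\{-1,1\}^N$, called patterns, and write $\xi_i=(\xi^\mu_i)_{\mu\le M}$. The Hopfield model with activation function $F$ has the energy
\begin{equation}\label{energy}
E_{N,M}(\sigma)=-\sum_{\mu=1}^M F\Bigl(\frac1N\sum_{i=1}^N\xi_i^\mu\sigma_i\Bigr),\qquad \sigma\in\Sigma_N .
\end{equation}
A configuration is a \emph{local minimum} if no change of a single neuron lowers its energy. Quadratic $F$ gives the classical model \cite{Hop}, and $F(x)=x^p/p$ with $p\ge3$ gives the dense models \cite{New,KH}.

The patterns are not the only local minima. Amit, Gutfreund and Sompolinsky \cite{AGS} found that the majority vote of an odd number of patterns is stable in the classical model, and they found asymmetric mixtures numerically. The symmetric mixtures were treated rigorously in \cite{KP,BR}. Gayrard \cite{G} then constructed a family of \emph{mixed memories} indexed by compositions of odd integers. Her list does not depend on $F$: each model selects a part of it, and the dense models select all of it. She conjectured that no model has any other mixed memory \cite[Conjecture 1.4]{G}.

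The rigorous results on mixtures in these papers are constructions. Recent work determines the free energy of the classical model \cite{Ali} and the load at which spurious ground states appear under the projection rule \cite{Xie}, but it does not describe the local minima of \eqref{energy}. We know of no earlier result that constrains the form of \emph{all} mixed memories of a dense model.

The conjecture asks whether a memory can be missing from the list. For an associative memory it matters at least as much \emph{how far} from the list such a memory can be. A state that differs from a known mixture in a few neurons is a noisy copy of it, whereas a distant state is a new kind of error. In this paper we study that distance for activation functions of high degree $p$.

(i) We show that the distance is at most of order $1/p$, uniformly in the number of mixed patterns, and we find the optimal constant. The bound extends to all local minima of the energy when $M$ is a small multiple of $N$.

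(ii) For large $n$, we find the degree above which no mixture of at most $n$ patterns is missing. We also construct an activation function for which none is missing for any $n$.

\subsection{Main results}

Throughout, $x$ is uniform on a discrete cube, and $\bP$ and $\bE$ refer to $x$. For a function $f$ on the cube we write $\hat f=\bE[f(x)x]$. We set
\[
c_*=\tfrac{9}{64}\ln 2=0.0974\ldots
\]

\subsubsection{Mixed memories are close to the list}

\begin{definition}\label{def}
For real $p\ge3$, let $\FF_p$ be the class of even $C^1$ functions $F$ such that $F'(t)/t^{p-1}$ is positive and non-decreasing on $(0,1]$. A function $f:\{-1,1\}^n\to\{-1,1\}$ is an \emph{$n$-mixed memory of type $F$} if there is a vector $m$ without zero coordinates such that
\begin{equation}\label{mm}
f(x)=\sign\Bigl(\sum_{\nu=1}^n x_\nu F'(m_\nu)\Bigr)\ \text{ for all }x,\qquad m=\hat f .
\end{equation}
\end{definition}

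Here $\sign(0)=0$, so the sum in \eqref{mm} must never vanish. By the law of large numbers, \eqref{mm} says that $(f(\xi^1_i,\dots,\xi^n_i))_{i\le N}$ is a mixed memory in the sense of \cite[Definition 1.1]{G}. Likewise, $\bP(f\ne g)$ is the limiting fraction of neurons at which the configurations defined by $f$ and $g$ differ. We do not assume that $n$ is odd.

The class $\FF_p$ contains $|t|^{p'}/p'$ for all real $p'\ge p$. For an odd integer $p$, the mixed memories of $t^p/p$ are those of $|t|^p/p$ with positive $m$. Our upper bounds for mixed memories therefore cover these models too.

The list of \cite{G} has a short description in terms of votes. For a set of indices $B$, put $X_B=\sum_{i\in B}x_i$. Let $B_1,\dots,B_\ell$ be disjoint non-empty subsets of $[n]=\{1,\dots,n\}$, the last of odd size and the others of even size. The \emph{lexicographic majority} with these blocks is the sign of the first non-zero term of $X_{B_1},\dots,X_{B_\ell}$. Thus each block votes only when all earlier blocks are tied. Let $\LL_n$ be the set of functions obtained from lexicographic majorities by changing the signs of some variables. We call its elements \emph{listed}. For $F\in\FF_3$, they are exactly the mixed memories constructed in \cite{G} from at most $n$ patterns (see Lemma \ref{list}).

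Set $\dist(f,\LL_n)=\min_{g\in\LL_n}\bP(f\ne g)$ and
\[
\varepsilon(p)=\sup\bigl\{\dist(f,\LL_n):\ n\ge1,\ F\in\FF_p,\ f\text{ an $n$-mixed memory of type }F\bigr\}.
\]

\begin{theorem}[Distance to the list]\label{T1}
As $p\to\infty$,
\[
\varepsilon(p)=\frac{c_*+o(1)}{p}.
\]
The lower bound is achieved by powers $|t|^{p'}/p'$ with real $p'\in[p,p+2]$.
\end{theorem}

The point of the theorem is its uniformity in $n$. For fixed $n$ there are finitely many possible vectors $m$, so distinct weights $F'(m_\nu)$ separate as $p\to\infty$, and \eqref{mm} becomes lexicographic. For fixed $p$ and large $n$ this argument is not available, because distinct overlaps can be exponentially close.

\subsubsection{Local minima are close to the list}

The next theorem concerns the network itself. It makes no assumption on the overlaps of a local minimum or on the number of patterns that it involves.

\begin{theorem}[All local minima]\label{T2}
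For every $\epsilon>0$ there is $p_0$ such that the following holds for $p\ge p_0$, $F\in\FF_p$ and $M=M(N)\le p^{-50}N$. Almost surely, for all large $N$, every local minimum $\sigma$ of $E_{N,M}$ satisfies
\[
\min_{g\in\LL_M}\ \frac1N\bigl|\{i:\sigma_i\ne g(\xi_i)\}\bigr|\le\frac{c_*+\epsilon}{p}.
\]
The statement is false if $c_*$ is replaced by a smaller constant.
\end{theorem}

Every listed function is a mixed memory for every $F\in\FF_3$. Theorems \ref{T1} and \ref{T2} therefore give a precise form, at high degree, to the transport of spurious states between models discussed in \cite[Section 1.1]{G}.

\subsubsection{When the list is complete}

Let $p_n$ be the infimum of those $p\ge3$ such that, for every $F\in\FF_p$, all mixed memories of type $F$ of at most $n$ patterns are listed.

\begin{theorem}[The critical degree]\label{T3}
There is a constant $C$ such that, for all large $n$,
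\[
1+2^{n-4}\ln2-C2^{-n}\ \le\ p_n\ \le\ 1+2^{n-4}\ln 2 .
\]
The lower bound is achieved by a power with a real exponent.
\end{theorem}

\begin{remark}
For integer exponents we do not determine the optimal constants. Proposition \ref{examples}(ii) gives, for every large odd $n$, an integer $p\sim2^n/\sqrt{8\pi n^3}$ and an unlisted $n$-mixed memory of type $t^p/p$. Its distance from $\LL_n$ is of order $1/(p\ln^{3/2}p)$. Along these integers, the upper bounds of Theorems \ref{T1} and \ref{T3} are thus optimal up to a factor of order $\ln^{3/2}p$.
\end{remark}

These examples show that the conjecture of \cite{G} cannot hold for every $F$. It does hold for some models that carry the whole list.

\begin{theorem}[A model with no other mixed memory]\label{T4}
For every $p\ge3$ there is a $C^\infty$ function $F\in\FF_p$ whose mixed memories, for all $n$, are exactly the listed ones. In particular, Conjecture 1.4 of \cite{G} is true for this $F$.
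\end{theorem}

Our results say nothing about the classical model, the exponential model of \cite{Dem}, or loads $M\gg N$. We have not tried to optimise the exponent $50$.

The proofs play two facts against each other. For any threshold function, the overlaps $\hat f$ are nearly proportional to the weights. For a mixed memory of high degree, they vary much more slowly than the weights. This forces the largest weights to form an almost constant block, which we analyse by replacing its weights with their mean. The near proportionality is known in a weaker form from \cite{MORS}. Comparing threshold functions through $\hat f$ is Chow's idea \cite{Chow}, and splitting ordered weights into a head and a tail is a standard method in that subject \cite{Ser}.

Section \ref{S2} collects the tools and states two deterministic propositions, which are proved in Section \ref{S3}. Theorems \ref{T1} and \ref{T2} are deduced in Section \ref{S4}. Theorems \ref{T3} and \ref{T4} are proved in Section \ref{S5}.

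\section{Preparatory tools}\label{S2}

\subsection{Threshold functions}

We write $\|\cdot\|$ for the Euclidean norm and $u_B$ for the restriction of a vector $u$ to $B$, extended by zero when needed. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$. We use Bessel's inequality $\|\hat h\|^2\le\bE h^2$ and Khintchine's inequality $\bE|u\cdot x|\ge\|u\|/\sqrt2$ \cite{Sz}. For $|B|=k$ and $i\in B$, set
\[
\alpha^{(k)}=\bE[x_i\sign X_B]=\frac{\bE|X_B|}{k}=2^{1-k}\binom{k-1}{\lfloor (k-1)/2\rfloor}.
\]
Then $\alpha^{(k)}\asymp k^{-1/2}$, the sequence is non-increasing, and $\alpha^{(k)}\le\frac12$ for $k\ge2$. If $k$ is even, $\alpha^{(k)}=\bP(X_B=0)$.

A last block of size one can be merged with the preceding block without changing a lexicographic majority. We call the blocks \emph{reduced} once this has been done. The first lemma is essentially \cite[Theorem 1.2 and Lemma 6.3]{G}.

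\begin{lemma}\label{list}
Let $g$ be the lexicographic majority with blocks $B_l$ of sizes $n_l$. Then $\hat g$ equals $\gamma^{(l)}=\alpha^{(n_1)}\cdots\alpha^{(n_l)}$ on $B_l$. As a function of the variables in its blocks, $g$ is a mixed memory of type $F$ for every $F\in\FF_3$. If the blocks are reduced, then $\hat g_i\le\alpha^{(n_1)}/2$ outside $B_1$.
\end{lemma}

\begin{proof}
The block $B_l$ votes with probability $\alpha^{(n_1)}\cdots\alpha^{(n_{l-1})}$. When it is tied, the later blocks contribute zero on average. This gives $\hat g$ and the last assertion. Bessel's inequality for the lexicographic majority of the blocks after $B_k$ gives
\[
\sum_{l>k}n_l\frac{F'(\gamma^{(l)})}{F'(\gamma^{(k)})}\le\sum_{l>k}n_l\Bigl(\frac{\gamma^{(l)}}{\gamma^{(k)}}\Bigr)^2\le1 .
\]
An even block that is not tied has $|X_{B_k}|\ge2$, so it outweighs all later blocks. Hence \eqref{mm} holds.
\end{proof}

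In the next two lemmas, $u$ is a vector with non-negative coordinates and $\max_iu_i=1$. We put $\tau=\|u\|\ge1$ and $S=u\cdot x$. We let $\theta$ be a real random variable independent of $x$, and $h(x)$ the mean of $\sign(S+\theta)$ over $\theta$.

\begin{lemma}[Near proportionality]\label{linear}
The distance from $\hat h$ to the line $\R u$ is at most $C/\tau$.
\end{lemma}

\begin{proof}
By convexity we may take $\theta$ deterministic. Fix an even Schwartz probability density $\kappa$ whose Fourier transform $\tilde\kappa$ is supported in $[-1,1]$. Put $H=\kappa*\sign$ and $K=\kappa*(1+s^2)^{-1}$. Then $|\sign-H|\le CK$, and the Fourier transform of $K$ is bounded and supported in $[-1,1]$. For $|t|\le1$,
\[
0<\phi(t):=\prod_i\cos(tu_i)\le e^{-t^2\tau^2/2}.
\]
Since $H(s)=\frac1\pi\int\tilde\kappa(t)\sin(ts)\,dt/t$, we have
\[
\bE[x_iH(S+\theta)]=\frac1\pi\int_{-1}^1\tilde\kappa(t)\cos(t\theta)\,\frac{\tan(tu_i)}{t}\,\phi(t)\,dt=\lambda u_i+O(u_i\tau^{-3}),
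\]
where $\lambda$ does not depend on $i$. The vector of errors has norm $O(\tau^{-2})$.

It remains to treat $\sign-H$. For a unit vector $a$ and $|t|\le1$,
\[
\bigl|\bE[(a\cdot x)^2e^{\mathrm itS}]\bigr|=\phi(t)\Bigl|1-\sum_{i\ne j}a_ia_j\tan(tu_i)\tan(tu_j)\Bigr|\le(1+Ct^2\tau^2)e^{-t^2\tau^2/2}.
\]
Fourier inversion then gives
\[
\bigl|\bE[(a\cdot x)(\sign-H)(S+\theta)]\bigr|\le C\,\bE\bigl[(1+(a\cdot x)^2)K(S+\theta)\bigr]\le C/\tau .
\]
Taking the supremum over $a$ finishes the proof.
\end{proof}

\begin{lemma}\label{largest}
If $u\cdot\hat h\ge\tau/2$, then $\max_i\hat h_i\ge c/\tau$.
\end{lemma}

\begin{proof}
By the symmetry of $S$,
\[
\tau/2\le u\cdot\hat h\le\bE\bigl[|S|;\,|S|\ge|\theta|\bigr]\le\tau\,\bP(|S|\ge|\theta|)^{1/2}.
\]
Hence $\bP(|\theta|\le3\tau)\ge\frac14-\frac19$. Let $L=\{i:u_i\le\epsilon_0\}$, with $\epsilon_0$ a small absolute constant. If $\|u_L\|\le\tau/4$, then
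\[
\frac\tau4\le\sum_{i\notin L}u_i\hat h_i\le\frac{\tau^2}{\epsilon_0}\max_i\hat h_i ,
\]
and we are done. Otherwise, say that $u_1=1$, and let $\theta'=\theta+\sum_{i\notin L,\,i\ne1}u_ix_i$. Then $\hat h_1\ge\bP(|u_L\cdot x+\theta'|<1)$ and $\bP(|\theta'|\le5\tau)\ge c$. Given such a value of $\theta'$, the Berry--Esseen theorem bounds the probability below by $(c-C\epsilon_0)/\tau$, with $c,C$ independent of $\epsilon_0$. This is enough if $\epsilon_0$ is small.
\end{proof}

\begin{lemma}[Averaging over blocks]\label{average}
Let $f=\sign(w\cdot x)$. Let $B_1,\dots,B_j$ be disjoint sets of indices, and let $T$ be the complement of their union. Let $\tilde w$ be obtained by replacing $w$ on each $B_l$ with its mean over $B_l$. Put $v=w-\tilde w$ and $\tilde S=\tilde w\cdot x$.

(i) We have $\bE[|\tilde S|-f\tilde S]\le v\cdot\hat f$.

(ii) If all the $|B_l|$ are even and $\ZZ=\{X_{B_1}=\dots=X_{B_j}=0\}$, then
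\[
\bP(\ZZ)\bigl(\tfrac12\|v\|-\|w_T\|\bigr)\le v\cdot\hat f .
\]
\end{lemma}

\begin{proof}
With $S=w\cdot x$,
\begin{equation}\label{chow}
v\cdot\hat f=\bE\bigl[|\tilde S|-f\tilde S\bigr]+\bE\bigl[|S|-|\tilde S|\bigr].
\end{equation}
The first term is non-negative. The conditional expectation of $S$ given the block sums and $x_T$ is $\tilde S$. By Jensen's inequality the second term is non-negative, which proves (i). For the same reason, in case (ii) it is at least
\[
\bE\bigl[|S|-|\tilde S|;\ZZ\bigr]\ge\bP(\ZZ)\bigl(\bE[\,|v\cdot x|\mid\ZZ]-\|w_T\|\bigr).
\]
To sample $x$ given $\ZZ$, choose a uniform perfect matching of each block and give the two ends of each pair opposite random signs. Let $W$ be the sum of $(v_i-v_{i'})^2$ over the pairs. Then $W\le2\|v\|^2$, and $\bE W\ge\|v\|^2$ because $v$ has mean zero on each block. Khintchine's inequality gives $\bE[\,|v\cdot x|\mid\ZZ]\ge\bE\sqrt{W/2}\ge\|v\|/2$. Together with \eqref{chow}, this proves (ii).
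\end{proof}

The constant $c_*$ comes from the following extremal problem for weights that are on the verge of overturning a majority.

\begin{lemma}\label{extremal}
Let $k$ be odd and $u_1\ge\dots\ge u_k>0$. Assume that $u\cdot y\le0$ for all $y\in\{-1,1\}^k$ with $\sum_i y_i<0$. Let $b$ be a convex combination of such vectors $y$ with $u\cdot y=0$. If $\Lambda>0$ and
\[
1\le e^{\Lambda(b_i-b_j)}\le u_i/u_j\qquad\text{for all }i<j,
\]
then $\frac12\alpha^{(k)}\Lambda\le c_*$.
\end{lemma}

\begin{proof}
The existence of $b$ forces $k\ge3$. Let $\sum_iy_i<0$ and $u\cdot y=0$. Then $\sum_iy_i=-1$, since otherwise raising one coordinate would contradict the assumption. Moreover, $y$ maximises $u\cdot y$ among the sign vectors with sum $-1$.

Normalise $u_{(k-1)/2}=1$, and let $P$, $R$, $Q$ be the sets on which $u>1$, $u=1$, $u<1$. Every $y$ as above, and hence $b$, equals $1$ on $P$ and $-1$ on $Q$. On $R$, the vector $b$ has a constant value $\beta$, and $|R|\beta=|Q|-|P|-1$. The equation $u\cdot y=0$ gives
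\begin{equation}\label{tie}
1=\sum_{i\in P}(u_i-1)+\sum_{i\in Q}(1-u_i)\ge|P|\bigl(e^{\Lambda(1-\beta)}-1\bigr)+|Q|\bigl(1-e^{-\Lambda(1+\beta)}\bigr).
\end{equation}
Since $u>0$, the equality shows that $P\neq\emptyset$ or $|Q|\ge2$.

If $\beta>0$, then $|Q|\ge2$ and $\beta\ge1/(k-2)$. If $\beta<0$, then $P\ne\emptyset$. In that case $|\beta|\ge1/(k-2)$ if $Q\ne\emptyset$, and $|\beta|\ge2/(k-1)\ge1/(k-2)$ if $Q=\emptyset$. For either sign of $\beta$, \eqref{tie} gives $\Lambda(1+|\beta|)\le\ln2$. If $\beta=0$, then $|P|\ge1$ and $|Q|\ge2$, and \eqref{tie} gives $e^{2\Lambda}\le2$. In all cases,
\[
\Lambda\le\frac{k-2}{k-1}\ln2 .
\]
For $k=3,5,7$, the number $\frac12\alpha^{(k)}\frac{k-2}{k-1}$ equals $\frac18,\frac9{64},\frac{25}{192}$. For $k\ge9$ it is less than $\frac12\alpha^{(9)}=\frac{35}{256}<\frac9{64}$.
\end{proof}

\subsection{Approximate and unlisted solutions of the mixed-memory equations}\label{S22}

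From now on $r$ plays the role of $p-1$. The first proposition allows an error in the equation $m=\hat f$, which is needed for Theorem \ref{T2}.

\begin{proposition}[Stability]\label{stability}
For every $\epsilon>0$ there is $r_0$ such that the following holds for all $r\ge r_0$ and all $n$. Let $w_1\ge\dots\ge w_n>0$ be such that $w\cdot x$ never vanishes, and let $f=\sign(w\cdot x)$. Suppose that $m_1\ge\dots\ge m_n>0$ and
\begin{equation}\label{hyp}
\frac{w_j}{w_i}\le\Bigl(\frac{m_j}{m_i}\Bigr)^r\quad\text{for all }i<j,\qquad\|m-\hat f\|\le r^{-12}.
\end{equation}
Then there is a lexicographic majority $g$, with blocks in $[n]$, such that $\bP(f\ne g)\le(c_*+\epsilon)/r$.
\end{proposition}

\begin{proposition}[Unlisted solutions]\label{examples}
(i) Let $k\in\{3,5\}$, let $1\le s\le n-k$ with $s\equiv n-k\pmod 2$, and let
\[
A=\{x_1+\dots+x_{k-2}=1,\ \ x_{k-1}=x_k=-1,\ \ x_{k+1}+\dots+x_n\ge s\}.
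\]
Let $f$ be obtained from $\sign X_{[k]}$ by reversing its values on $A\cup(-A)$. Put
\[
d=2\bP(A),\qquad r_k(d)=\ln2\Big/\ln\frac{\alpha^{(k)}+2d/(k-2)}{\alpha^{(k)}-2d}.
\]
If $d$ is smaller than an absolute constant, then $\dist(f,\LL_n)=d$, and $f$ is a mixed memory of type $|t|^{r+1}/(r+1)$ for some real $r\in[r_k(d)-d,\,r_k(d)]$.

(ii) For all large odd $n$, there are an integer $p\sim2^n/\sqrt{8\pi n^3}$ and an $n$-mixed memory $f$ of type $t^p/p$ with $\dist(f,\LL_n)=2^{1-n}$.
\end{proposition}

\section{Proofs of the results of Section \ref{S22}}\label{S3}

\subsection{Proof of Proposition \ref{stability}}

Put $\delta=r^{-12}$. Let $\eta>0$ be a small absolute constant, and let $r$ be large in terms of $\eta$ and $\epsilon$. The constants $c,C$ do not depend on $\eta$.

For $i<i'$, \eqref{hyp} gives
\[
0\le m_i-m_{i'}\le m_i\ln\frac{m_i}{m_{i'}}\le\frac{m_i}{r\,w_{i'}}\,(w_i-w_{i'}).
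\]
Given a set $B$, let $w_B^\circ$ and $m_B^\circ$ be the vectors $w_B$ and $m_B$ minus their means over $B$. Writing variances as sums over pairs, we obtain
\begin{equation}\label{slow}
\|m_B^\circ\|\le\frac{\max_Bm}{r\min_Bw}\,\|w_B^\circ\|,\qquad w_B^\circ\cdot m\le\frac{\max_Bm}{r\min_Bw}\,\|w_B^\circ\|^2 .
\end{equation}

Cut $[n]$ into blocks as follows. Start with $T_0=[n]$ and, as long as $T_{l-1}\ne\emptyset$, set
\[
B_l=\{i\in T_{l-1}:w_i\ge\eta\max\nolimits_{T_{l-1}}w\},\qquad T_l=T_{l-1}\setminus B_l .
\]
Let $\bar w_l$ be the mean of $w$ over $B_l$, and define
\[
\tau_l=\|w_{T_l}\|,\quad v^{(l)}=w^\circ_{B_1}+\dots+w^\circ_{B_l},\quad \ZZ_l=\{X_{B_1}=\dots=X_{B_l}=0\},\quad q_l=\bP(\ZZ_l).
\]
In particular $v^{(0)}=0$ and $q_0=1$. Let $j\ge0$ be the largest integer such that, for all $1\le l\le j$,
\begin{equation}\label{regular}
|B_l|\text{ is even},\quad T_l\ne\emptyset,\quad q_{l-1}\ge r^{-2},\quad \tau_l\le\delta\bar w_l,\quad \|v^{(l)}\|\le4\tau_l .
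\end{equation}
Since $q_l\le2^{-l}$, we have $j\le1+2\log_2r$. Write $T,\tau,\ZZ,q$ for $T_j,\tau_j,\ZZ_j,q_j$. Rescale $w$ so that $\max_Tw=1$, and put $S_T=w_T\cdot x$.

\step{First step: removing the first $j$ blocks.}
Let $1\le l\le j$. On $\ZZ_{l-1}\setminus\ZZ_l$,
\[
w\cdot x=\bar w_lX_{B_l}+(v^{(l)}+w_{T_l})\cdot x,\qquad|X_{B_l}|\ge2 .
\]
By \eqref{regular} and Chebyshev's inequality, the second term has modulus at least $2\bar w_l$ with probability at most $5\delta^2$. Thus, outside $\ZZ$, the function $f$ is the sign of the first non-zero block sum, except on an event of probability at most $5j\delta^2$. It is therefore enough to find a set $B^*\subset T$ of odd size such that
\begin{equation}\label{goal}
\bP(\ZZ,\ f\ne\sign X_{B^*})\le(c_*+\epsilon/2)/r .
\end{equation}
If $q<r^{-2}$, any singleton will do. We assume from now on that $q\ge r^{-2}$.

Let $h(x_T)=\bE[f\mid\ZZ,x_T]$. The sign of the first non-zero block sum does not depend on $x_T$. Hence Bessel's inequality and \eqref{hyp} give
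\begin{equation}\label{mh}
\|m_T-q\hat h\|\le\delta+2\sqrt{5j}\,\delta\le r\delta .
\end{equation}
For $l\le j$ we have $\max_{B_l}m\le2$, $\min_{B_l}w\ge\eta\bar w_l$ and $\|w_{B_l}^\circ\|\le4\delta\bar w_l$. So \eqref{slow} yields
\begin{equation}\label{old}
v^{(j)}\cdot\hat f\le\Bigl(\delta+\frac{8j\delta}{r\eta}\Bigr)\|v^{(j)}\|\le2\delta\|v^{(j)}\|\le8\delta\tau .
\end{equation}
Apply Lemma \ref{average}(i) and restrict its non-negative integrand to $\ZZ$. This gives
\begin{equation}\label{gap}
q\,\bE\bigl[|S_T|-hS_T\bigr]=\bE\bigl[|S_T|-fS_T;\ZZ\bigr]\le8\delta\tau .
\end{equation}
By Khintchine's inequality, it follows that $\tau/2\le w_T\cdot\hat h\le\tau$. Lemmas \ref{linear} and \ref{largest} apply to $h$, with $u=w_T$ and with $\theta$ distributed as $\sum_{i\notin T}w_ix_i$ given $\ZZ$. Taking $\lambda=w_T\cdot\hat h/\tau^2$, we get
\begin{equation}\label{lin}
\|\hat h-\lambda w_T\|\le\frac C\tau,\qquad\frac1{2\tau}\le\lambda\le\frac1\tau,\qquad\max_i\hat h_i\ge\frac c\tau .
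\end{equation}

\step{Second step: the case $\tau>r^4$.}
Put $y=m_T/(q\lambda)$. By \eqref{mh} and \eqref{lin}, $\|y-w_T\|\le Cr^{-4}\tau$. By \eqref{hyp}, $1\le y_i/y_{i'}\le(w_i/w_{i'})^{1/2}$ for $i<i'$ in $T$. Interpolate the points $(w_i,y_i)$ linearly in logarithmic coordinates, and extend by constants. This gives a continuous function $\psi$ on $(0,\infty)$ such that $\psi(w_i)=y_i$ and $\psi(t)/\sqrt t$ is non-increasing. Being bounded away from $0$ and $\infty$, it has a fixed point $a>0$. Hence
\[
|\psi(t)-t|\ge|\sqrt{at}-t|\ge\tfrac13\min\{t,|t-a|\}\qquad\text{for all }t>0.
\]
With $B^*=\{i\in T:w_i\ge a/2\}$, we conclude that $\|w_T-a\one_{B^*}\|\le Cr^{-4}\tau$. In particular $B^*\ne\emptyset$, so $a\le2$. The bound therefore survives the removal of one element, and we may assume that $k=|B^*|$ is odd. It also gives $a\sqrt k\ge\tau/2$, and so $\sqrt k\ge r^4/4$.

Write $X=X_{B^*}$. By \eqref{gap},
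\[
\bE\bigl[|X|\,|h-\sign X|\bigr]=\bE\bigl[|X|-hX\bigr]\le\frac{8r^2\delta\tau+2\|w_T-a\one_{B^*}\|}{a}\le Cr^{-4}\sqrt k .
\]
Since $\bP(|X|\le r^{-2}\sqrt k)\le Cr^{-2}$, we obtain $\bE|h-\sign X|\le Cr^{-2}$. This proves \eqref{goal}.

\step{Third step: the next block when $\tau\le r^4$.}
Write $B=B_{j+1}$, $k=|B|$, $X=X_B$, $\bar w=\bar w_{j+1}$, $v=w_B^\circ$, $T'=T_{j+1}$ and $\tau'=\tau_{j+1}$. Put
\[
m_*=\max\nolimits_Tm,\qquad\mu=m_T/m_*,\qquad\nu=\max\nolimits_{T'}\mu,
\]
with $\nu=0$ if $T'$ is empty. Now $q/\tau\ge r^{-6}$, which is much larger than the error in \eqref{mh}. Hence \eqref{lin} gives
\begin{equation}\label{mu}
m_*\asymp q/\tau,\qquad\|\mu-\gamma w_T\|\le C,\qquad\text{where }\gamma=q\lambda/m_*\asymp1 .
\end{equation}

By \eqref{hyp}, $w_i\le\mu_i^r$ on $T$. For $i\in T'$ we have $w_i<\eta$, and so $w_i/\mu_i\le\min\{\sqrt\eta,\nu^{r-1}\}$. If $\eta$ is small, then $\gamma w_i\le\mu_i/2$ on $T'$, and \eqref{mu} yields
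\begin{equation}\label{light}
\|\mu_{T'}\|\le C,\qquad\tau'\le C\min\{\sqrt\eta,\nu^{r-1}\}.
\end{equation}

On $B$, subtract the means in \eqref{mu} and use \eqref{slow}. This gives $\gamma\|v\|\le C+\|v\|/(r\eta)$. Next, $\mu_i\ge\eta^{1/r}\ge\frac12$ on $B$, so averaging \eqref{mu} over $B$ gives $\gamma\bar w\ge\frac12-C/\sqrt k$. Also $1/k\le\bar w\le1$ and $\tau^2=k\bar w^2+\|v\|^2+\tau'^2$. Consequently
\begin{equation}\label{heavy}
\|v\|\le C,\qquad\bar w\ge c,\qquad\tau^2\asymp k,\qquad m_*\asymp q\alpha^{(k)},\qquad m_*\ge cr^{-6}.
\end{equation}

Define $D=\bE[|X|-fX;\ZZ]$. By Jensen's inequality, $\bar w\,\bE|X|\le\bE|S_T|$. Using $S_T=\bar wX+(v+w_{T'})\cdot x$, \eqref{gap} and \eqref{mh}, we find
\[
\bar wD\le8\delta\tau+q\,(v+w_{T'})\cdot\hat h\le Cr^{-8}+v\cdot m+w_{T'}\cdot m .
\]
By \eqref{slow}, \eqref{light} and \eqref{heavy}, this gives
\begin{equation}\label{D}
2\,\bP(\ZZ,\ fX<0)\le D\le Cm_*\Bigl(\frac1{r\eta}+\tau'\Bigr)\le C\sqrt\eta\,m_* .
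\end{equation}

\step{Fourth step: the case of even $k$.}
Here $q':=q_{j+1}=q\alpha^{(k)}\asymp m_*$. Put $\Gamma=v^{(j+1)}\cdot\hat f$. By \eqref{old}, \eqref{slow} and \eqref{heavy},
\begin{equation}\label{Gamma}
\Gamma\le3\delta\|v^{(j+1)}\|+\frac{m_*\|v\|^2}{r\min_Bw}\le\frac{q'}4\|v^{(j+1)}\| .
\end{equation}
Comparing with Lemma \ref{average}(ii), we get $\|v^{(j+1)}\|\le4\tau'$. If $T'$ were empty, $w\cdot x$ would thus vanish on $\ZZ_{j+1}$. So $T'\ne\emptyset$.

If $\nu\le\frac45$, then \eqref{light} and \eqref{heavy} give $\tau'\le\delta\bar w$. All the conditions \eqref{regular} would then hold for $l=j+1$, contrary to the choice of $j$. Hence $\nu>\frac45$. Let $a$ be the first index of $T'$, so that $\mu_a=\nu$. We show that $x_a$ acts as a casting vote.

Averaging \eqref{mh} over $B$ gives $m_*\ge q'-D-r\delta$. For $i\in T'\setminus\{a\}$, split $\bE[f\cdot(x_a+x_i);\ZZ]$ according to whether $X=0$. Since $\bE|x_a+x_i|=1$ and $\sign X$ is independent of $x_a+x_i$, we get $m_a+m_i\le q'+2D+2r\delta$. By \eqref{D},
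\[
\mu_a+\mu_i\le1+C\sqrt\eta\le\tfrac65,\qquad\text{so that}\qquad\mu_i\le\mu_a/2 .
\]
By \eqref{hyp} and \eqref{light}, $\|w_{T'\setminus\{a\}}\|\le C2^{-r}w_a$. In particular $\tau'\le2w_a<2\eta$. So $\|v\|\le8\eta$, which gives $\min_Bw\ge\frac12$. The first inequality of \eqref{Gamma} now reads
\[
\Gamma\le24\,\delta w_a+Cw_a^2/r .
\]

Apply Lemma \ref{average}(i) to $B_1,\dots,B_{j+1}$. On $\ZZ$,
\[
\tilde S=\bar wX+w_ax_a+w_{T'\setminus\{a\}}\cdot x .
\]
Because $X$ is even, $\bar wX+w_ax_a$ has the sign of $X+x_a$ and modulus at least $w_a$. The last term has modulus more than $w_a/2$ with probability at most $C4^{-r}$. Therefore
\[
\bP\bigl(\ZZ,\ f\ne\sign(X+x_a)\bigr)\le\Gamma/w_a+C4^{-r}\le C\eta/r .
\]
For small $\eta$, this proves \eqref{goal} with $B^*=B\cup\{a\}$.

\step{Last step: the case of odd $k$.}
Let $d=\bP(\ZZ,f\ne\sign X)$. For $i\in T'$, \eqref{mh} gives $m_i\le2d+r\delta$. By \eqref{D}, $\nu\le\frac12$ if $\eta$ is small. We now fix $\eta$. Using \eqref{light} and \eqref{D} again,
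\begin{equation}\label{odd}
\tau'\le C2^{-r},\qquad rd\le Cm_*/\eta\le Cq\alpha^{(k)}/\eta .
\end{equation}

We claim that \eqref{goal} holds with $B^*=B$ when $r$ is large. If not, there is a sequence of instances of this case along which $r\to\infty$ and $rd\to L>c_*$, with $L$ finite by \eqref{odd}. By \eqref{odd} again, $k$ and $1/q$ are bounded. Passing to a subsequence, we may assume that $k$ is constant, $q\to q_\infty\in(0,1]$ and $w_B\to u\in[\eta,1]^k$.

Let $y\in\{-1,1\}^k$ satisfy $u\cdot y\ne0$. By \eqref{gap}, the bound on $\tau'$ and Chebyshev's inequality,
\begin{equation}\label{forced}
\bP\bigl(\ZZ,\ x_B=y,\ f\ne\sign(u\cdot y)\bigr)=O(\delta).
\end{equation}
On the other hand, $\bP(\ZZ,x_B=y)=q2^{-k}$ and $d\to0$. It follows that $u\cdot y\le0$ whenever $\sum_iy_i<0$.

Let $A=\ZZ\cap\{X<0,\ f=1\}$. As $f$ is odd, $\bP(A)=d/2$. Along a further subsequence, $\bE[x_B\mid A]\to b$. Since $\delta=o(d)$, \eqref{forced} shows that $b$ is a convex combination of vectors $y$ with $\sum_iy_i<0$ and $u\cdot y=0$. On $\ZZ$, we have $f=\sign X+2\one_A-2\one_{-A}$. So \eqref{mh} gives
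\[
m_i=q\alpha^{(k)}+2d\,b_i+o(1/r),\qquad i\in B .
\]
Thus $(m_i/m_{i'})^r\to e^{\Lambda(b_i-b_{i'})}$, where $\Lambda=2L/(q_\infty\alpha^{(k)})$. By \eqref{hyp}, all the assumptions of Lemma \ref{extremal} hold. It gives $L=\frac12q_\infty\alpha^{(k)}\Lambda\le c_*$, a contradiction. This completes the proof. \qed

\subsection{Proof of Proposition \ref{examples}}

(i) The vector $\hat f$ is that of $\sign X_{[k]}$ plus $2d\,\bE[x\mid A]$. On the three groups of variables in the definition of $A$, it takes the values
\[
a_1=\alpha^{(k)}+\frac{2d}{k-2},\qquad a_2=\alpha^{(k)}-2d,\qquad a_3\in(0,2d].
\]
Let $r\in[r_k(d)-d,r_k(d)]$, so that $r\asymp1/d$. Since $(n-k)a_3^2\le1$ and $a_1\ge\frac38$,
\begin{equation}\label{tail}
(n-k)(a_3/a_1)^r\le8(6d)^{r-2}<d^2
\end{equation}
for small $d$. The quantity $2(a_2/a_1)^r-1$ vanishes at $r=r_k(d)$. At $r=r_k(d)-d$ it equals $(a_1/a_2)^d-1\ge d^2$. By continuity, some $r$ in the interval satisfies
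\begin{equation}\label{tune}
2a_2^r-a_1^r=(s-1)a_3^r .
\end{equation}

Take $w_i=\hat f_i^{\,r}$. By \eqref{tail} and \eqref{tune},
\[
a_1^{-r}\,w\cdot x=x_1+\dots+x_{k-2}+\tfrac12(x_{k-1}+x_k)+O(d^2).
\]
The main term is an integer, and it has the sign of $X_{[k]}$ when it is not zero. Up to replacing $x$ with $-x$, it is zero only if $x_1+\dots+x_{k-2}=1$ and $x_{k-1}=x_k=-1$. There, \eqref{tune} gives
\[
w\cdot x=a_3^r\,(x_{k+1}+\dots+x_n-s+1).
\]
This is non-zero by parity, and it is positive exactly on $A$. Hence $f=\sign(w\cdot x)$, which is \eqref{mm}.

Finally, let $g\in\LL_n$ satisfy $\bP(f\ne g)\le d$. Then $\hat g_i$ is within $4d$ of $\alpha^{(k)}$ for $i\le k$, and within $4d$ of $0$ for $i>k$. By Lemma \ref{list}, the first reduced block of $g$ is $[k]$, with positive signs. This block is odd, so $g=\sign X_{[k]}$. Thus $\dist(f,\LL_n)=d$.

(ii) Let $n=2a+1$, and let $z$ equal $1$ on $[a]$ and $-1$ elsewhere. Let $f$ be obtained from $\sign X_{[n]}$ by reversing its values at $\pm z$. Then $\hat f_i=\alpha^{(n)}+2^{2-n}z_i$. By Lemma \ref{list}, $f$ is not listed. Two distinct odd functions differ in at least two points, so $\dist(f,\LL_n)=2^{1-n}$.

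For the weights $w_i=\hat f_i^{\,r}$, the form $w\cdot x$ is a positive multiple of
\[
X_{[n]}+(\rho-1)X_{[a]},\qquad\rho=\Bigl(\frac{\alpha^{(n)}+2^{2-n}}{\alpha^{(n)}-2^{2-n}}\Bigr)^r .
\]
If $X_{[n]}=-1$, then $X_{[a]}=a$ at $z$ and $X_{[a]}\le a-2$ elsewhere. For $a>3$, the form therefore has the sign of $f$ everywhere as soon as $1/a<\rho-1<1/(a-2)$. This condition defines an interval of values $r\sim\alpha^{(n)}2^n/(4n)\sim2^n/\sqrt{8\pi n^3}$. Its length is of order $2^nn^{-5/2}$, so it contains an integer. \qed

\section{Reduction to threshold functions}\label{S4}

If $F\in\FF_p$ and $r=p-1$, then
\begin{equation}\label{ratio}
F'(s)/F'(t)\le(s/t)^r\qquad\text{for }0<s\le t\le1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $f$ be a mixed memory of type $F\in\FF_p$. Since $F'$ is odd, we may change signs and permute the variables so that $m_1\ge\dots\ge m_n>0$. By \eqref{ratio}, Proposition \ref{stability} applies with $w_i=F'(m_i)$. This gives the upper bound.

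For the lower bound, take $k=5$ in Proposition \ref{examples}(i). Then
\[
d=\tfrac3{16}\,\bP(x_6+\dots+x_n\ge s),
\]
and by the central limit theorem these numbers are dense in $(0,\frac3{32})$. The function $r_5$ is continuous, and $r_5(d)\sim c_*/d$ as $d\to0$. For large $p$ we can thus arrange that $r_5(d)\in[p,p+1]$. The resulting memory has exponent $r+1\in[p,p+2]$ and lies at distance $d\sim c_*/p$ from the list.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\bP_N$ and $\bE_N$ refer to the empirical distribution of $\xi_1,\dots,\xi_N$ on $\{-1,1\}^M$. Let $\Delta$ be the supremum of $|\bP_N(A)-\bP(A)|$ over all intersections $A$ of two affine half-spaces. This class has Vapnik--Chervonenkis dimension at most $CM$, so the mean of $\Delta$ is at most $C\sqrt{M/N}$ \cite[Theorem 8.3.23]{Ver}. By the bounded differences inequality, $\Delta$ exceeds its mean by more than $p^{-25}$ with probability at most $\exp(-2Np^{-50})$. Moreover, the matrix $(\xi_i^\mu)$ has operator norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ \cite[Theorem 4.4.5]{Ver}. By the Borel--Cantelli lemma, almost surely for all large $N$,
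\begin{equation}\label{uniform}
\Delta\le Cp^{-25},\qquad\sup_{\|a\|=1}\bE_N(a\cdot x)^2\le C .
\end{equation}

Assume \eqref{uniform}. Let $f$ be the sign of any linear form, let $\|a\|=1$ and let $R>0$. The function $f(x)\,(a\cdot x)$ differs by at most $(a\cdot x)^2/R$ from
\[
\int_0^Rf(x)\bigl(\one_{\{a\cdot x>t\}}-\one_{\{a\cdot x<-t\}}\bigr)\,dt .
\]
Its expectations under $\bE_N$ and $\bE$ therefore differ by at most $4R\Delta+C/R$. Choosing $R=p^{25/2}$, we get, for large $p$,
\begin{equation}\label{emp}
\|\bE_N[f(x)x]-\hat f\|\le Cp^{-25/2}\le r^{-12}.
\end{equation}

Now let $\sigma$ be a local minimum, and put $m=N^{-1}\sum_i\sigma_i\xi_i$ and $w_\mu=F'(m_\mu)$. Reversing $\sigma_i$ changes $m$ by $-2\sigma_i\xi_i/N$. Since $F$ is strictly convex on $[-1,1]$, it changes the energy by strictly less than $2\sigma_i(w\cdot\xi_i)/N$. Hence
\begin{equation}\label{aligned}
\sigma_i\,(w\cdot\xi_i)>0\qquad\text{for all }i.
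\end{equation}
The coordinates with $m_\mu=0$ have $w_\mu=0$, and we discard them. Change signs and reorder the others so that $m_1\ge\dots\ge m_n>0$. Next, multiply $w_\mu$ by $(1-\zeta)^\mu$. For all small enough $\zeta>0$, this preserves \eqref{aligned} and the first condition in \eqref{hyp}, and it makes $w\cdot x$ non-zero on the whole cube.

With $f=\sign(w\cdot x)$, we now have $\sigma_i=f(\xi_i)$ and $m=\bE_N[f(x)x]$. So \eqref{emp} gives the second condition in \eqref{hyp}. Proposition \ref{stability} provides $g\in\LL_M$ with $\bP(f\ne g)\le(c_*+\epsilon/2)/r$. As $g$ is also the sign of a linear form,
\[
\bP_N(f\ne g)\le\bP(f\ne g)+2\Delta\le(c_*+\epsilon)/p .
\]

For optimality, take the $n$-mixed memory $f$ constructed in the proof of Theorem \ref{T1}, with $M=n$ fixed. Almost surely, the overlaps of $(f(\xi_i))_{i\le N}$ converge to $\hat f$. Since $F'$ is continuous and the sum in \eqref{mm} is bounded away from zero, this configuration is a local minimum for large $N$. Its normalised distance from the listed configurations tends to $\dist(f,\LL_n)\sim c_*/p$.
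\end{proof}

\section{Conditions for exact completeness}\label{S5}

\subsection{Proof of Theorem \ref{T3}}

For the lower bound, take $k=3$ and $s=n-3$ in Proposition \ref{examples}(i). Then $d=2^{1-n}$ and
\[
r_3(d)=\ln2\Big/\ln\frac{1+2^{3-n}}{1-2^{3-n}}=2^{n-4}\ln2-O(2^{-n}).
\]

For the upper bound, let $r=2^{n-4}\ln2$ and $F\in\FF_{r+1}$. Suppose that $f$ is an unlisted mixed memory of type $F$ of at most $n$ patterns. We may assume that $m=\hat f$ is positive. Put $w_i=F'(m_i)$. By Proposition \ref{stability}, there is a lexicographic majority $g$ in the variables of $f$ with
\[
\bP(f\ne g)\le\bigl(\tfrac94+o(1)\bigr)2^{-n}<4\cdot2^{-n}.
\]
Both functions are odd. So $f$ has exactly $n$ variables and differs from $g$ at exactly two points $\pm z$. We may assume that $z$ is the only point at which $f=1$ and $g=-1$. Then $m=\hat g+2^{2-n}z$.

Let $B$ be the first reduced block of $g$, and let $k=|B|$. Since $\alpha^{(k)}\ge c/\sqrt n$, Lemma \ref{list} and \eqref{ratio} give
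\begin{equation}\label{outside}
\sum_{i\notin B}w_i\le n(2/3)^r\min\nolimits_Bw<\min\nolimits_Bw .
\end{equation}
If $z$ were constant on $B$, this would imply $f(z)=g(z)$. So $P=\{i\in B:z_i=1\}$ is a non-empty proper subset of $B$. In particular $k\ge2$ and $\alpha^{(k)}\le\frac12$. Rescale $w$ so that it equals $1$ on $B\setminus P$, and let $\rho$ be its value on $P$. By \eqref{ratio},
\[
\rho\ge\Bigl(\frac{1+2^{3-n}}{1-2^{3-n}}\Bigr)^r>\exp(2^{4-n}r)=2,\qquad w_B\cdot x=X_B+(\rho-1)X_P .
\]

Suppose that $k$ is even. The blocks are reduced, so $n-k\ge3$. Choose $x_B$ with $X_B=0$ and $X_P\ge1$. By \eqref{outside}, $f=1$ on all $2^{n-k}$ extensions of $x_B$, while $g=-1$ on half of them. This contradicts the uniqueness of $z$.

Suppose that $k$ is odd. Then $g=\sign X_B$, and $1\le|P|\le(k-1)/2$ because $g(z)=-1$. There is thus at least one $x_B$ with $X_B=-1$ and $X_P\ge1$. For each such choice $w_B\cdot x>0$, so $f=1$ and $g=-1$ on at least half of its extensions. The uniqueness of $z$ forces $k\ge n-1$. But then there are at least two such choices. This is clear if $|P|<(k-1)/2$. If $|P|=(k-1)/2$, then $|P|\ge3$, and we can take $z_B$ and any vector obtained from it by exchanging two opposite coordinates. This is again a contradiction. \qed

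\subsection{Proof of Theorem \ref{T4}}

We take $F'$ so flat at the origin that the smallest weight in \eqref{mm} is negligible compared with every larger one. The construction in Proposition \ref{examples}(i) shows that this is not enough, since a negligible weight can decide a near tie. We exclude near ties by a random perturbation.

Let $\chi:\R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Let $\zeta_{j,l}$, for $j\ge1$ and $l\in\mathbb Z$, be independent and uniform on $[0,1]$. For a large constant $s$ and $t>0$, set
\[
R(t)=1+\sum_{j\ge1}2^{-j^2}\sum_{l\in\mathbb Z}\zeta_{j,l}\,\chi(2^jt-l),\qquad\varphi(t)=\exp\bigl(-s\,e^{1/t^2}\bigr).
\]
Let $F$ be even, with $F'=R\varphi$ on $(0,\infty)$. We have $1\le R\le2$, and each derivative of $R$ has a deterministic bound. So $F$ is $C^\infty$. On $(0,1]$ we have $tF''(t)/F'(t)\ge2s-C$, so $F\in\FF_p$ if $s$ is large.

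Let $n\ge2$, and let $m\in(0,1]^n$ have coordinates in $2^{-n}\mathbb Z$ and norm at most $1$. Put $\underline m=\min_im_i$, so that $\underline m\le n^{-1/2}$. The \emph{classes} of $m$ are its level sets, and the \emph{upper classes} are those on which $m>\underline m$. We claim that, with positive probability, the following holds for all such $n$ and $m$ and all $x\in\{-1,1\}^n$:
\begin{equation}\label{generic}
\text{if }X_B\ne0\text{ for some upper class }B,\text{ then }\Bigl|\sum_{i:\,m_i>\underline m}x_iF'(m_i)\Bigr|>nF'(\underline m).
\end{equation}

Fix $n,m,x$ and such a class $B$, on which $m$ equals $a=l2^{-n}$. For $\underline m\le t\le\underline m+2^{-n}$, we have $t\le a\le1$ and $t^{-2}\ge n-2n^{3/2}2^{-n}\ge n-2$. The derivative of $e^{1/t^2}$ thus has modulus at least $e^{n-2}$ there. Hence
\[
\varphi(\underline m)/\varphi(a)\le\exp\bigl(-s\,e^{n-2}2^{-n}\bigr).
\]
Among the values of $F'$ on $2^{-n}\mathbb Z\cap(0,1]$, only $F'(a)$ depends on $\zeta_{n,l}$. So the sum in \eqref{generic} is an affine function of $\zeta_{n,l}$, with a slope of modulus at least $2^{-n^2}\varphi(a)$. The inequality in \eqref{generic} therefore fails with probability at most $4n2^{n^2}\varphi(\underline m)/\varphi(a)$. There are at most $2^{n^2+n}$ pairs $(m,x)$, and
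\[
\sum_{n\ge2}4n\,2^{2n^2+n}\exp\bigl(-s\,e^{-2}(e/2)^n\bigr)<1
\]
for large $s$. This proves the claim. We fix $F$ such that \eqref{generic} holds.

Suppose that $m\in(0,1]^n$ and $f$ satisfy \eqref{mm}, where we now allow $f$ to take the value $0$. Order the classes by decreasing $m$. We show by induction on the number of classes that $f$ is the sign of the first non-zero class sum, and is $0$ if there is none.

With one class this is clear. With more, $m=\hat f$ has coordinates in $2^{-n}\mathbb Z$ and norm at most $1$, so \eqref{generic} applies. Let $f'$ be the sign of the sum in \eqref{generic}. If some upper class sum is non-zero, then $f=f'$. Otherwise $f'=0$ and $f$ is the sign of the last class sum. In both cases, the mean of $f$ over the variables of the last class is $f'$. Hence $f'$ and the restriction of $m$ to the upper classes satisfy \eqref{mm}, and the induction hypothesis applies to them. This completes the induction.

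Now let $f$ be a mixed memory of type $F$. After changing signs, its coefficients are positive. Every class except the last must be even, since the classes after an odd one would have coefficient zero. The last class must be odd, since $f$ never vanishes. So $f$ is a lexicographic majority. The converse is Lemma \ref{list}. \qed

\end{document}
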